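# Five Growth Rates for the VC Dimension of Unions of Order Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunction of $m$ instances of a dependent formula has VC dimension $O(m\log m)$. We classify this growth for the *order patterns*, the formulas of dense linear order which fix the relative order of all their variables. The growth is either $O(m)$, or of exact order
$$m\log\alpha(m),\qquad m\,\alpha(m),\qquad m\log\log m,\qquad\text{or}\qquad m\log m,$$
where $\alpha$ is the inverse Ackermann function. The case can be read from the sequence in which object and parameter variables occur, and the same rule governs the size of $\varepsilon$-nets. For example, $x_1<y_1<x_2<y_2<x_3$ has growth $\Theta(m\alpha(m))$, while its dual has growth $\Theta(m\log\alpha(m))$.

For arbitrary formulas of dense linear order, we deduce the exact worst-case order of growth for every number of object and parameter variables.

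## 0 Preface

Blumer, Ehrenfeucht, Haussler and Warmuth [4] showed that unions of $m$ sets from a fixed VC class have VC dimension $O(m\log m)$. Eisenstat and Angluin [8] found a class for which the logarithm is needed. Johnson's thesis [12] brought the question into model theory, looking for bounds which can be read from the syntax of a formula. It proves that growth is always linear in modules and asks what happens in dense linear order (DLO). With Davenport–Schinzel sequences in mind, it also raises the possibility of rates strictly between linear and log-linear.

Later work on $\varepsilon$-nets showed that DLO has superlinear formulas. Pach and Tardos [16] proved that the dual of the family of axis parallel rectangles needs $(1/r)$-nets of size $\Omega(r\log r)$. The corresponding VC bound $\Omega(m\log m)$ comes from [14], and was used in [7] to settle the case of half spaces. For the rectangles themselves, the optimal net size is $\Theta(r\log\log r)$ [3, 16]. Thus our two largest rates come from familiar families, and we claim no novelty for those examples.

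Intermediate net sizes are known for abstract set systems [14], and inverse Ackermann bounds are known for weak nets [2]. Alon's lower bound for lines [1] is also of Ackermann type, but the true order there is $r\log r$ [11].

We show that order patterns have exactly two more superlinear rates. One is the rate $m\alpha(m)$ which the thesis offered as an analogy. Four basic formulas are responsible. For these, the best bounds we know from earlier work are $\Omega(m)$ and $O(m\log\log m)$.

Several ideas are borrowed. The double induction in Section 2.2 adapts that of Hart, Sharir and Wiernik [9, 18]. The two uses of a network in Section 2.1 abstract the rectangle arguments of [16, 14]. The tree in Section 3.1 is related to the large sets of Ketonen and Solovay [13] and to Yao's decomposition of intervals [19].

## 1 Introduction

### 1.1 Definitions

We work in $(\mathbb R,<)$, with formulas in the language $\{<\}$. A partitioned formula $\varphi(\bar x;\tilde y)$ has object variables $\bar x$ and parameter variables $\tilde y$. Its dual $\varphi^*$ exchanges their roles. Put
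$$V_\varphi(m)=\mathrm{VC}\Big(\bigvee_{i=1}^m\varphi(\bar x;\tilde y_i)\Big).$$
As in [12], $\varphi$ is *VC linear* if both its $m$-fold disjunctions and its $m$-fold conjunctions have VC dimension $O(m)$.

A *graph of $\varphi$* is a finite bipartite graph whose two sides, the *points* and the *ranges*, are labeled by object and parameter tuples, with edges given by $\varphi$. Labels may repeat. A *$t$-net* is a set of points containing a neighbor of every range of degree at least $t$. Let $N_\varphi(r)$ be the least $N$ such that, for all $n\ge1$, every graph of $\varphi$ with $n$ points has an $(n/r)$-net of size at most $N$. In the usual terminology this is the worst-case size of an $\varepsilon$-net, for $\varepsilon=1/r$.

Let $A_1(n)=2n$ and $A_k(n)=A_{k-1}^{(n)}(1)$, where the superscript denotes iteration. Put $A(k)=A_k(k)$ and $\alpha(r)=\min\{k\ge1:A(k)\ge r\}$. Logarithms have base 2, and in growth rates they are truncated below at 1.

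**Definition.** An *order pattern* is a consistent formula which specifies, for every two of its variables, which of $<,=,>$ holds.

List the equality classes of a pattern from left to right. Write $x$ for a class of object variables and $y$ for a class of parameter variables. Delete each class containing both kinds, cutting the list at that place. Cut also between any two equal adjacent letters, and discard words of length one. The alternating words which remain are the *strands* of the pattern. A *link* is a pair of adjacent letters in a strand.

We identify a strand with its reversal, and regard the strands as a multiset. For example, $y_1<x_1<y_2<y_3<x_2<y_4$ has strands $\{yxy,yxy\}$.

A multiset of strands also denotes a formula, with one variable for each letter and one inequality for each link. Thus $\{xyxy,xy\}$ denotes
$$x_1<y_1<x_2<y_2\ \wedge\ x_3<y_3 .$$
Reversing a strand amounts to negating its coordinates. The formula $\{yxy,yxy\}$ defines the open axis parallel rectangles.

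### 1.2 The classification

**Theorem 1.1.** *Let $\varphi$ be an order pattern, and define $g$ as follows.*

| Strands of $\varphi$ | $g(m)$ |
|---|---|
| at most three links in all, or $\{xyx,yxy\}$ | $1$ |
| $\{yxyxy\}$ | $\log\alpha(m)$ |
| $\{xyxyx\}$, $\{xyxy,xy\}$, or $\{xyxyxy\}$ | $\alpha(m)$ |
| any others with at most three letters $x$ | $\log\log m$ |
| four or more letters $x$ | $\log m$ |

*Then $V_\varphi(m)=O(m\,g(m))$ and $N_\varphi(r)=O(r\,g(r))$. Outside the first row, both bounds have the exact order. In particular, $\varphi$ is VC linear if and only if it belongs to the first row.*

**Theorem 1.2.** *Let $\varphi(\bar x;\tilde y)$ be any formula of DLO. Its $m$-fold disjunctions and conjunctions have VC dimension at most of the following order. Every entry is attained by some formula.*

| | 1 object variable | 2 | 3 | 4 or more |
|---|---|---|---|---|
| **1 parameter variable** | $m$ | $m$ | $m$ | $m$ |
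| **2** | $m$ | $m$ | $m\alpha(m)$ | $m\log m$ |
| **3** | $m$ | $m\log\alpha(m)$ | $m\alpha(m)$ | $m\log m$ |
| **4 or more** | $m$ | $m\log\log m$ | $m\log\log m$ | $m\log m$ |

Section 2 gives the lower bounds and Section 3 the new upper bounds. They are assembled in Section 4.

### 1.3 Transfer techniques

It suffices to prove lower bounds for $V_\varphi$ and upper bounds for $N_\varphi$.

**Lemma 1.3.** $V_\varphi(m)\le 2N_\varphi(2m)$.

*Proof.* Let $X\neq\emptyset$ be shattered by $m$-fold unions, and let $Y$ be an $(|X|/2m)$-net. Then $X\setminus Y$ is a union of $m$ traces which miss $Y$. Each has fewer than $|X|/2m$ elements, so $|Y|>|X|/2$. ∎

Say that $\varphi$ *embeds* in $\psi$ if there are maps $f,f'$ with $\varphi(\bar x;\tilde y)\iff\psi(f(\bar x);f'(\tilde y))$. This implies $V_\varphi\le V_\psi$.

For $g$ as in Theorem 1.1, a class of graphs has *rate $g$* if its members with $n$ points have $t$-nets of size $O((n/t)g(n/t))$ for all $0<t\le n$. A formula has rate $g$ if its graphs do.

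This property passes to vertex-disjoint unions, since parts with fewer than $t$ points need no net. It also passes to unions of a bounded number $c$ of subgraphs, by taking a $(t/c)$-net in each.

**Lemma 1.4.** *Let $S$ be the formula given by the strands of a pattern $\varphi$.*

1. *$S$ embeds in $\varphi$, and if $S$ has rate $g$ then so does $\varphi$.*
2. *A formula obtained from $S$ by deleting links embeds in $S$.*

*Proof.* Assign disjoint intervals, in order, to the successive words and mixed classes of $\varphi$. Map the coordinates of each strand increasingly into its interval, and make the remaining variables constant. This embeds $S$ in $\varphi$. The same device, applied to the parts of a cut strand, proves (2).

Conversely, $\varphi$ says that $\bar x$ and $\tilde y$ have prescribed order types, that they agree on the mixed classes, and that $S$ holds. Apart from isolated vertices, a graph of $\varphi$ is therefore a vertex-disjoint union of graphs of $S$. ∎

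We use four published results. Here a $(1/r)$-net has its usual meaning: it meets every set containing at least a $1/r$ fraction of the points.

**Fact 1.5.**

1. *Classes of bounded VC dimension have $(1/r)$-nets of size $O(r\log r)$* [10].
2. *Axis parallel boxes in $\mathbb R^3$ have $(1/r)$-nets of size $O(r\log\log r)$* [3].
3. *Half spaces cut $O(nj^2)$ subsets of size at most $j$ from $n$ points in $\mathbb R^3$* [6]. *The same holds for translates of an octant, by* [16, Lemma 2.3].
4. *Suppose a finite set system has VC dimension $d\ge1$, and every $n$-element subset carries at most $n\psi(n,j)$ traces of size at most $j$, with $\psi$ nondecreasing. Then it has a $(1/r)$-net of size $O(r(d+\log\psi(Cdr,Cd)))$, with absolute constants* [17, 5, 15].

If $\psi(n,j)=Kj^2$ with $K\ge2$, then $2^d\le Kd^3$. Hence the bound in (4) is $O(r\log K)$.

Call a graph a *chain* if it is a graph of $\{xy\}$. Call it *simple* if it is defined by at most three inequalities $f_i(p)<f'_i(q)$, or is a graph of $\{xyx,yxy\}$. Both notions are symmetric in the two sides. In a chain, one point is adjacent to every range which has a neighbor.

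A simple graph has $O(nj^2)$ traces of size at most $j$ on any $n$ points. For three inequalities this is Fact 1.5(3). A graph of $\{xyx,yxy\}$ records crossings of horizontal and vertical segments. Sweep a vertical line across the horizontal segments. There are $2n$ insertions and deletions, and each creates $O(j^2)$ new consecutive runs of length at most $j$.

Thus simple graphs have rate 1. Here and below, repeated coordinates can be perturbed without changing the graph.

**Lemma 1.6.** *Suppose the edges of a graph with $n$ points are covered by $F$ chain subgraphs and by simple subgraphs, called pieces. Suppose each vertex lies in at most $K\ge2$ pieces, and is designated an owner of at most $c$ of them. Suppose every edge outside the chains lies in a piece owned by one of its ends.*

*Then there is a $t$-net of size $F+O_c(Kn/t)$. If only ranges are owners, there is one of size $F+O_c((n/t)\log K)$.*

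*Proof.* With $F$ points we hit every range having an edge in a chain. Consider any other range of degree at least $t$.

If $t/2$ of its edges lie in pieces which it owns, then it has degree at least $t/2c$ in one piece. Form the set system of all neighborhoods of ranges within pieces. It has $O(Kn'j^2)$ traces of size at most $j$ on any $n'$ points. By Fact 1.5(4), $O_c((n/t)\log K)$ points hit all ranges of this kind.

Otherwise, in some piece the range has at least $t/2K$ neighbors which own that piece. Restrict the points of each piece to its owners, and take a $(t/2K)$-net in each. The restricted pieces have at most $cn$ points in total, so this costs $O_c(Kn/t)$. ∎

## 2 Four families which are not VC linear

**Theorem 2.1.** *For the formulas $\{yxyxy\}$, $\{xyxyx\}$, $\{yxy,yxy\}$ and $\{xyx,xyx\}$, the function $V(m)/m$ is, respectively,*
$$\Omega(\log\alpha(m)),\qquad\Omega(\alpha(m)),\qquad\Omega(\log\log m),\qquad\Omega(\log m).$$

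All four bounds come from one kind of object.

### 2.1 Switching networks

**Definition.** An *$(s,k,N)$-network* has $N$ wires in each of the layers $0,\dots,k$. Between consecutive layers is a *stage* of $N/s$ switches. Each switch has $s$ incoming and $s$ outgoing wires, both numbered $1,\dots,s$, and each wire of the two layers belongs to exactly one switch of the stage.

A *route* is a path with one wire in each layer. A *setting* chooses a bijection from incoming to outgoing wires at each switch, and so divides the wires into $N$ routes.

Let $R(\sigma,i,j)$ be the set of routes which enter the switch $\sigma$ on a wire numbered at least $i$, and leave it on a wire numbered at most $j$. A formula $\varphi$ *draws* the network if the routes can be labeled by object tuples so that each $R(\sigma,i,j)$ is cut out by an instance of $\varphi$.

**Lemma 2.2.**

1. *If $\varphi$ draws a $(2,k,N)$-network, then $V_{\varphi^*}(N)\ge kN/2$.*
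2. *Suppose $\varphi$ has an empty instance and draws a $(16t,k,N)$-network, where $t$ is a positive integer and $k\ge128t\,16^t$. Then $V_\varphi(N/t)\ge N/40$.*

*Proof.* (1) Given any set of switches, set these to cross and the others to go straight. One of the resulting $N$ routes belongs to $R(\sigma,2,1)$ exactly when $\sigma$ is crossed. So the parameters of these $kN/2$ sets are shattered by $N$-fold unions of $\varphi^*$.

(2) Choose a uniformly random setting, and name its routes by their first wires. Fix $U\subseteq[N]$ with $|U|\ge N/4$. At each stage, whatever happened earlier, at least one eighth of the switches receive $2t$ or more routes from $U$. Each of these independently sends only members of $U$ to its first $t$ outgoing wires, with probability at least $16^{-t}$. The probability that this never happens is at most
$$\exp\big(-kN16^{-t}/(128t)\big)<2^{-N}.$$
Hence there is a setting in which every such $U$ contains a $t$-element trace of some $R(\sigma,1,t)$.

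By repeated removal, every subset of $[N]$ contains a union of at most $N/t$ traces which omits fewer than $N/4$ of its elements. Writing $H$ for binary entropy, the number of these unions is at least
$$2^{(1-H(1/4))N}>2^{0.18N}>2^{H(1/40)N}\ge\sum_{i\le N/40}\binom Ni .$$
Sauer's lemma finishes the proof. ∎

**Lemma 2.3.** *For $s\ge2$ and $k\ge1$, the formula $\{yxy,yxy\}$ draws an $(s,k,s^k)$-network.*

*Proof.* Use the butterfly network. Wires in each layer are words in $[s]^k$, and stage $i$ may change letter $i$. A route is determined by its first word $\xi$ and its last word $\eta$. At stage $i$ it uses the switch $(\eta_1,\dots,\eta_{i-1},*,\xi_{i+1},\dots,\xi_k)$, entering on $\xi_i$ and leaving on $\eta_i$.

Order the words $\xi$ lexicographically from the right, and the words $\eta$ from the left. Each set $R(\sigma,\cdot,\cdot)$ is then a product of two intervals. ∎

### 2.2 Networks along a line

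The sets defined by $y_1<x_1<y_2<x_2<y_3$ are rectangles with a corner on the diagonal. They still draw networks of any depth, at a much greater cost in width.

**Lemma 2.4.** *For $s\ge2$ and $k\ge1$, the formula $\{yxyxy\}$ draws an $(s,k,N)$-network with $N\le A(2k+s+3)$.*

*Proof.* A *diagram of type $(k,f)$* has a set of sources, each with $f$ numbered outgoing wires, followed by $k$ stages of switches. A switch has equally many incoming and outgoing wires, and this number may be any positive multiple of $s$.

Sources and last-layer wires have real positions, with distinct sources at distinct positions. A route is labeled by $(q_1,q_2)$, the positions of its source and last wire. We require the following.

**(D1)** Each source has marks $\rho_0<\dots<\rho_f$, where $\rho_0$ is its position. A route leaving it on wire $j$ has $\rho_{j-1}<q_2<\rho_j$.

**(D2)** Each switch with $c$ incoming wires has marks
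$$\lambda_1<\dots<\lambda_{c+1}=\rho_0<\dots<\rho_c,$$
and no $\lambda_i$ is the position of a source. A route uses the switch if and only if $\lambda_1<q_1<\rho_0<q_2<\rho_c$. If it enters on wire $i$ and leaves on wire $j$, then $\lambda_i<q_1<\lambda_{i+1}$ and $\rho_{j-1}<q_2<\rho_j$.

For $k=0$, take one source with its wires positioned in order to its right. For $k\ge1$ and $f=0$, take $s$ sources and no wires.

Now let $k,f\ge1$. Take a diagram $\mathcal A$ of type $(k,f-1)$, with $c$ sources, and a diagram $\mathcal B$ of type $(k-1,c)$. For each source $\Gamma$ of $\mathcal B$, at position $p$, let $I_\Gamma=(p-\delta,p)$. Choose $\delta$ so small that the closures of these intervals are disjoint and contain no $\lambda$-mark of $\mathcal B$.

Place a copy of $\mathcal A$, with all its positions and marks, inside each $I_\Gamma$. Turn $\Gamma$ into a switch of the first stage. Its $i$th incoming wire is a new, $f$th wire from the $i$th source of the copy, counted from the left. The stages of $\mathcal B$ become stages $2,\dots,k$.

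Give each source a last mark $\rho_f$ to the right of everything. For $\Gamma$, keep the $\rho$-marks, put $\lambda_1=p-\delta$, and put $\lambda_2,\dots,\lambda_c$ between consecutive sources of its copy.

There are now two kinds of route. A route within a copy has both coordinates in $I_\Gamma$. Any other route extends a route of $\mathcal B$ from some $\Gamma$. Its coordinate $q_2>p$ is unchanged, and $q_1$ has moved from $p$ into $I_\Gamma$. This gives (D1), and it gives (D2) for $\Gamma$.

The condition for a switch within a copy forces $q_1,q_2\in I_\Gamma$, so only routes of that copy can satisfy it. For an old switch of $\mathcal B$, moving $q_1$ crossed no $\lambda$-mark, and a route within a copy cannot have $q_1<\rho_0<q_2$. Thus (D2) holds throughout.

The number of sources satisfies $S(0,f)=1$ and, for $k,f\ge1$,
$$S(k,0)=s,\qquad S(k,f)=c\,S(k-1,c),\quad\text{where }c=S(k,f-1).$$
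In particular $c$ is always a multiple of $s$, as required.

We claim that $S(k,f)\le A_{2k+1}(f+s+2)$ for $k\ge1$. This is clear if $k=1$ or $f=0$, since then $S(k,f)=s$. Otherwise let $X=A_{2k+1}(f+s+1)$, so that $X\ge\max(c,s,16)$. Using $A_i(n)\ge2^n$ for $i\ge2$, induction gives
$$S(k,f)\le XA_{2k-1}(3X)\le A_{2k-1}^{(2)}(3X)\le A_{2k-1}^{(2)}\big(A_{2k}(X-2)\big)=A_{2k}(X).$$
The last term is $A_{2k+1}(f+s+2)$, proving the claim.

Take the diagram of type $(k,1)$, which has $N=S(k,1)\le A(2k+s+3)$ wires per layer. Divide each switch into switches of size $s$, using consecutive blocks of wire numbers on both sides. If $\sigma$ uses the block $o+1,\dots,o+s$, then $R(\sigma,i,j)$ is cut out by
$$\lambda_{o+i}<q_1<\rho_0<q_2<\rho_{o+j}.$$
Indeed, a route now enters and leaves in the same block, and these inequalities force it to be the block of $\sigma$. ∎

*Proof of Theorem 2.1.* For each of the four formulas, widely separated translates of a configuration have no edges between them. Hence $V(m)\ge\lfloor m/m_0\rfloor V(m_0)$. A network in Lemma 2.2 with $N\le m$ therefore gives $V(m)\ge km/4$ in case (1), and $V(m)\ge tm/80$ in case (2).

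For large $m$, Lemma 2.4 permits $k=\lfloor(\alpha(m)-6)/2\rfloor$ in case (1). In case (2) it permits any $t$ with $256t\,16^t+16t+3<\alpha(m)$. This proves the first two bounds.

Lemma 2.3 permits $k=\lfloor\log m\rfloor$ in case (1), and any $t$ with $(16t)^{128t16^t}\le m$ in case (2). This proves the other two. ∎

## 3 Inverse Ackermann upper bounds

**Theorem 3.1.** *The formula $\{yxyxy\}$ has rate $\log\alpha$. The formulas $\{xyxyx\}$, $\{xyxy,xy\}$ and $\{xyxyxy\}$ have rate $\alpha$.*

The proof occupies this section. Note that $\{xyxy,xy\}$ and $\{xyxyxy\}$ are their own duals.

### 3.1 Levels

Fix a graph of one of these formulas with $n$ points, and fix $0<t\le n$. We first round the coordinates of the longest strand.

Sort the at most $3n$ point coordinates in that strand, with multiplicity, and mark every $\lceil t/6\rceil$th. The marked values and the open gaps which they leave form $O(n/t)$ slots. Replace every coordinate in the strand, on both sides, by the number of its slot.

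No edge is created. An edge can be lost only when a point coordinate shares an open gap with a range coordinate. Each range therefore loses at most $t/2$ edges. After halving $t$, we may assume that these coordinates lie in $\{0,\dots,M-1\}$, where $2\le M=2^h=O(n/t)$. Discard vertices whose coordinates in the strand are not strictly increasing, since they are isolated.

A *$j$-cell* is a set $\{i2^j,\dots,(i+1)2^j-1\}$. The *span* of $u<v$ is the smallest cell containing both. If it is a $j$-cell, write $\mathrm{lev}(u,v)=j$. Thus $u$ and $v$ lie in opposite halves of their span. Reflection of $\{0,\dots,M-1\}$ preserves cells and levels.

**Lemma 3.2.** *Let $u<v$ and $y<z$, with levels $a$ and $\ell$.*

1. *If $a<\ell$ and $u<y<v$, then $v<z$. If $a>\ell$ and $y<v<z$, then $u<y$.*
2. *If $a=\ell$ and $u<y<v<z$, the spans coincide. Whenever the spans coincide, $y<v$.*
3. *If $u<y<v<z<w$, then $\ell\le\max(a,\mathrm{lev}(v,w))$.*

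*Proof.* In the first part of (1), the span of $u,v$ contains $y$ but cannot contain $z$. The second part is its reflection. In (2), two cells of equal size which meet are equal, and then $y$ is in the left half and $v$ in the right. In (3), the larger of the two spans through $v$ contains all five numbers. ∎

We now put a tree structure on the set of levels. Set $K=\alpha(M)+3$. Every vertex counts as an ancestor of itself.

**Lemma 3.3.** *There is a rooted tree on $\{1,\dots,h\}$ in which each vertex $j$ has at most $j$ children and at most $K$ ancestors, and the subtree $T_j$ is an interval with least element $j$.*

*Proof.* Put $F_0(j)=j+1$ and $F_k(j)=F_{k-1}^{(j)}(j+1)$. Recursively, $[j,F_k(j))$ carries a tree of height $k$, consisting of the root $j$ followed by $j$ consecutive trees of height $k-1$.

Induction gives $F_k(j)\ge A_k(j)$ for $k\ge1$, and clearly $F_k(3)>k$. For $k=\alpha(M)$ we get
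$$F_{k+2}(1)=F_k(F_k(3))\ge A(k)\ge M>h.$$
Restrict the tree of height $k+2$ with root 1 to $\{1,\dots,h\}$. ∎

Write $a\wedge\ell$ for the lowest common ancestor, and $D_j(y)$ for the $(j-1)$-cell containing $y$. A *site* is a pair $(e,D)$, where $e$ is a child of some $j$ and $D$ is a $(j-1)$-cell. The number of sites is at most
$$\sum_{j\ge1}jM/2^{j-1}=4M.$$

An interval $(u,v)$ *covers* $D$ if $u<\min D$ and $\max D<v$. Suppose $u<y<v$ and $j\le\mathrm{lev}(u,v)$. Exactly one of three things happens: $(u,v)$ covers $D_j(y)$, or $u\in D_j(y)$, or $v\in D_j(y)$. We call the incidence *middle*, *left* or *right at $j$*, respectively. If a $(j-1)$-cell $D$ contains $u$, then for $y\in D$ the condition $u<y<v$ reduces to $u<y$. The same holds symmetrically for $v$.

### 3.2 Five letters

Consider a graph with vertices $P=(u,v,b)$ and $Q=(y,\ell)$, where $b$ and $\ell$ are levels, and with edges
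$$u<y<v,\qquad a<\ell<b,\qquad\text{where }a=\mathrm{lev}(u,v).\tag{H}$$

**Lemma 3.4.** *The edges of* (H) *are covered by $8M$ chains and by simple pieces, so that each $P$ lies in at most two pieces and each $Q$ in at most $2K$.*

*Proof.* Assign $P$ to $j=a\wedge b$. Any neighbor of $P$ has $\ell\in T_j\setminus\{j\}$.

For each $j$ and each $(j-1)$-cell $D$, take the $P$ assigned to $j$ with $u\in D$, and the $Q$ with $\ell\in T_j$ and $y\in D$. On these vertices (H) consists of three inequalities. These pieces cover the edges which are left at $j$, and their reflections cover the right edges.

For a middle edge, let $e$ be the child of $j$ with $\ell\in T_e$. Since $a$ and $b$ are not both in $T_e$, either $a<e$ or $b>\max T_e$. At each site $(e,D)$, take the $Q$ with $\ell\in T_e$ and $y\in D$, and the $P$ assigned to $j$ which cover $D$. Those with $a<e$ give the chain $\ell<b$. Those with $b>\max T_e$ give the chain $a<\ell$. ∎

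*Proof of Theorem 3.1 for $\{yxyxy\}$ and $\{xyxyx\}$.* Both formulas concern the relation
$$p_1<q_1<p_2<q_2<p_3$$
between triples and pairs. Let $a=\mathrm{lev}(p_1,p_2)$, $\ell=\mathrm{lev}(q_1,q_2)$ and $b=\mathrm{lev}(p_2,p_3)$. We use Lemma 3.2 to divide the edges.

For edges with $a=\ell$, group the vertices by the corresponding span. Within a group $q_1<p_2$ is automatic, and three inequalities remain. The case $\ell=b$ is symmetric. Edges with $\ell<\min(a,b)$ form the simple graph given by this inequality and $q_1<p_2<q_2$. All these subgraphs have rate 1.

The remaining edges have $a<\ell<b$ or $b<\ell<a$. They form a graph (H) and the reflection of one, with the triples in the role of $P$. Let the triples own their pieces in Lemma 3.4. Lemma 1.6 gives a net of size $O(M+Kn/t)$ when the triples are the points, and $O(M+(n/t)\log K)$ when they are the ranges. ∎

### 3.3 Crossing intervals with a threshold

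Next consider vertices $P=(u,v,w)$ and $Q=(y,\ell,z)$, where $\ell$ is a level and $w,z$ are real, with edges
$$u<y<v,\qquad a<\ell,\qquad w<z,\qquad\text{where }a=\mathrm{lev}(u,v).\tag{L}$$
Here vertices on both sides may lie in about $K$ pieces. The work is to show that each needs to own only a bounded number.

**Lemma 3.5.** *With either side as its $n$ points, a graph* (L) *has a $t$-net of size $O(M+Kn/t)$.*

*Proof.* The *node* of an edge is $j=a\wedge\ell$. We call the edge middle, left or right according to its type at its node.

For a site $(e,D)$, with $j$ the parent of $e$, take the $P$ which cover $D$ and have $j\le a<e$, and the $Q$ with $\ell\in T_e$ and $y\in D$. They form the chain $w<z$. These chains cover the middle edges. So $4M$ points hit every range having a middle edge. Delete those ranges. Among the remaining vertices,
$$a(P)<\ell(Q)\ \text{ and }\ P\text{ covers }D_{a(P)\wedge\ell(Q)}(y(Q))\quad\Longrightarrow\quad w(P)\ge z(Q).\tag{$*$}$$

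By reflection, it is enough to cover the left edges in the manner of Lemma 1.6. For a $(j-1)$-cell $D$, the *fan* $(j,D)$ consists of the $P$ with $a\in T_j$ and $u\in D$, and the $Q$ with $\ell\in T_j$ and $y\in D$. It is simple, being defined by $u<y$, $a<\ell$ and $w<z$. Each vertex lies in at most $K$ fans. A left edge with node $j$ lies in the fan $(j,D_j(y))$.

We make two definitions.

- $P$ is *old at $j$* if $a(P)\in T_j$ and $P$ has a left edge whose node is a proper ancestor of $j$.
- $P$ is *shadowed at $j$* if some $P^-$ which is old at $j$ covers $D_j(u(P))$, with $a(P^-)$ and $a(P)$ in the same child subtree of $j$.

**Claim 1.** *If $P$ is old at $j$, $a(P')\in T_j$, and $P'$ covers $D_j(u(P))$, then $w(P)<w(P')$.*

Let $(P,Q)$ be a left edge whose node $i$ is a proper ancestor of $j$. Then $\ell(Q)>\max T_j$ and $a(P')\wedge\ell(Q)=i$. Also
$$D_i(y(Q))=D_i(u(P))\subseteq D_j(u(P)).$$
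By $(*)$, $w(P')\ge z(Q)>w(P)$.

**Claim 2.** *Let $(P,Q)$ be a left edge with node $j$, where $P$ is shadowed at $j$. Let $c$ be the child of $j$ with $\ell(Q)\in T_c$, and put $y=y(Q)$. Then every left edge $(P',Q)$ with node in $T_c$ lies in the fan $(c,D_c(y))$.*

Let $P^-$ witness the shadowing. The child subtree containing $a(P)$ and $a(P^-)$ precedes $T_c$. So $a(P^-)<c$ and $a(P^-)\wedge\ell(Q)=j$. Since $P^-$ covers $D_j(y)$, condition $(*)$ gives
$$w(P^-)\ge z(Q)>w(P').$$
The span of $P^-$ contains $y$ and has level at most $c-1$. Hence $D_j(u(P^-))\subseteq D_c(y)$.

Since $(P',Q)$ is a left edge with node in $T_c$, the endpoint $v(P')$ lies to the right of $D_c(y)$. If $u(P')\notin D_c(y)$, then $P'$ covers $D_c(y)$. Claim 1 then gives $w(P^-)<w(P')$, a contradiction. This proves Claim 2.

We now assign owners. A left edge $(P,Q)$ with node $j$ falls under one of three cases.

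*Case 1: $P$ is shadowed at $j$.* For each $Q$, take the node $j$ nearest the root among its edges of this kind. Let $Q$ own its fans at $j$ and at the child $c$ in Claim 2. All nodes of edges at $Q$ are ancestors of $\ell(Q)$, so these two fans contain all its edges of this kind.

*Case 2: $P$ is not old at $j$.* Then $j$ is the node nearest the root among the left edges at $P$. Let $P$ own its fan there.

*Case 3: $P$ is old and not shadowed at $j$.* Let $s$ be the ancestor of $a(P)$ nearest the root at which $P$ is old and not shadowed. Then $j\in T_s$. Put $D=D_s(u(P))$, and let $P$ own the fan $(s,D)$. This contains the edge if $y(Q)\in D$.

If $a(P)\ne s$, let $c$ be the child of $s$ with $a(P)\in T_c$, and put $P$ in a set $B(c,D)$. Make a piece from $B(c,D)$ and those $Q$ with $\ell(Q)\in T_c$ which satisfy
$$\max D<y(Q)<v(P^-)\quad\text{for some }P^-\in B(c,D).$$
The piece is simple, since $u<y$ is automatic. Let the members of $B(c,D)$ own it. If our edge has $y(Q)\notin D$, then $j\neq s$. So $j\in T_c$, and the edge lies in this piece.

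For each $c$, a vertex $Q$ lies in at most one of these new pieces. Suppose it lay in those for $D$ and $D'$, with $D$ to the left of $D'$. Then some member of $B(c,D)$ would cover $D'$. This member is old at $s$, so it would shadow the members of $B(c,D')$ at $s$, contrary to their definition.

Thus each vertex lies in at most $2K$ pieces and owns at most three. Add the reflected pieces for the right edges, and apply Lemma 1.6. ∎

*Proof of Theorem 3.1 for $\{xyxy,xy\}$.* Write the relation as $x_1<y_1<x_2<y_2$ and $w<z$. Let $a=\mathrm{lev}(x_1,x_2)$ and $\ell=\mathrm{lev}(y_1,y_2)$.

By Lemma 3.2, edges with $a=\ell$ form a vertex-disjoint union of simple graphs. Edges with $a<\ell$ form a graph (L), with $P=(x_1,x_2,w)$ and $Q=(y_1,\ell,z)$. Edges with $a>\ell$ form another, with $P=(y_1,y_2,-z)$ and $Q=(x_2,a,-w)$. Apply Lemma 3.5. ∎

We will use many graphs (L) at once, so we remove the additive term $M$.

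**Corollary 3.6.** *With either side as the points, the graphs* (L) *have rate $\alpha$, uniformly in $M$.*

*Proof.* Let $\mu$ be the half-integer in the middle of the span of $u,v$. Let $\lambda<\rho$ be the half-integers just outside $D_\ell(y)$. Given $u<y<v$, we have $a<\ell$ exactly when $\lambda<\mu<\rho$. So (L) is equivalent to
$$(u<y<\mu<\rho\ \ \vee\ \ \lambda<\mu<y<v)\ \wedge\ w<z .$$
This is a union of two graphs of $\{xyxy,xy\}$. ∎

### 3.4 Six letters

*Proof of Theorem 3.1 for $\{xyxyxy\}$.* The relation is $x_1<y_1<x_2<y_2<x_3<y_3$. Put
$$a=\mathrm{lev}(x_1,x_2),\quad\ell=\mathrm{lev}(y_1,y_2),\quad b=\mathrm{lev}(x_2,x_3),\quad\ell'=\mathrm{lev}(y_2,y_3).$$
Reflecting the line and exchanging the sides reverses the sequence $a,\ell,b,\ell'$. Every estimate below holds with either side as the points, so we may use this symmetry.

For edges with $a=\ell$, group the vertices by the corresponding span. The link $y_1<x_2$ becomes automatic, leaving graphs of $\{xyxy,xy\}$. The case $b=\ell'$ is symmetric. For edges with $\ell=b$, grouping makes $x_2<y_2$ automatic and leaves simple graphs of $\{xyx,yxy\}$.

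For the remaining edges we may assume $\ell<b$. Lemma 3.2(3) then gives $b<\ell'$. If $a>\ell$, the edge lies in the graph
$$y_1<x_2<y_2,\qquad\ell<\min(a,b),\qquad x_3<y_3 .$$
This is a subgraph by Lemma 3.2(1), and it has the form (L).

The edges with $a<\ell$ are left to consider. Write $u,v,y$ for $x_1,x_2,y_1$. By Lemma 3.2(1), these edges form the graph
$$u<y<v,\qquad a<\ell<b<\ell',$$
on vertices $P=(u,v,b)$ with $a<b$ and $Q=(y,\ell,\ell')$ with $\ell<\ell'$. For an edge, put $j=a\wedge b$, and let $e$ be the child of $j$ with $\ell\in T_e$.

*Case 1: $\ell'\notin T_j$.* Use the cover in Lemma 3.4, restricting each piece and chain made at $j$ to those $Q$ with $\ell'\notin T_j$. In these, $b<\ell'$ is automatic. Let the vertices $P$ own their pieces, and apply Lemma 1.6.

*Case 2: $b\in T_e$.* For each $e$, with parent $j$, take the $P$ with $a\wedge b=j$ and $b\in T_e$, and the $Q$ with $\ell\in T_e$. Here $a<\ell$ is automatic, so this is a simple graph of $\{xyx,yxy\}$. Each $P$ lies in one such piece, which it owns, and each $Q$ in at most $K$. Apply Lemma 1.6.

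In the remaining cases $\ell'\in T_j$ and $\ell'>b>\max T_e$. Hence $\ell\wedge\ell'=j$, so that $Q$ determines both $j$ and $e$.

*Case 3: $a\in T_e$.* Now $P$ determines $e$ as well. Group both sides by $e$. Within a group $\ell<b$ is automatic, and we have a graph (L) with $w=b$ and $z=\ell'$. The groups are vertex-disjoint, so Corollary 3.6 applies.

*Case 4: $a<e$, and the edge is middle at $j$.* At the site $(e,D)$, take the $P$ which cover $D$ and have $a<e$ and $b>\max T_e$. Take the $Q$ with $\ell\in T_e$ and $y\in D$. Only $b<\ell'$ remains, so $4M$ chains cover these edges.

*Case 5: $a<e$, and the edge is left or right at $j$.* For left edges, group $P$ by $j=a\wedge b$ and $D_j(u)$, and group $Q$ by $j=\ell\wedge\ell'$ and $D_j(y)$. Within a group the relation is
$$a<\ell<b<\ell'\ \wedge\ u<y,$$
which is a graph of $\{xyxy,xy\}$. The groups are vertex-disjoint. Right edges are treated in the same way, using $v$.

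We have covered the edges by boundedly many subgraphs, each with nets of size $O((n/t)\alpha(n/t))$. This completes the proof of Theorem 3.1. ∎

## 4 Proof of the classification

*Proof of Theorem 1.1.* By Lemma 1.4 we may replace $\varphi$ by its strand formula $S$.

For the upper bounds, graphs in the first row are simple, and the next two rows are Theorem 3.1. If $S$ has at most three letters $x$, it defines boxes in dimension at most three, and Fact 1.5(2) applies. Fact 1.5(1) covers the last row.

For the lower bounds, the second row and $\{xyxyx\}$ are in Theorem 2.1. The formula $\{xyxyx\}$ embeds in $\{xyxyxy\}$ by Lemma 1.4(2). It also embeds in $\{xyxy,xy\}$, since its last link $y_2<x_3$ can be written $-x_3<-y_2$. For the same reason, both $\{xyx\}$ and $\{yxy\}$ embed in $\{xy,xy\}$.

Suppose $S$ has at least four letters $x$. Choose four, keep one link at each, and delete all other links. The resulting strands are of the forms $xy$ and $xyx$, with four letters $x$ in total. So $\{xyx,xyx\}$ embeds in $S$, giving $\Omega(m\log m)$.

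Now suppose $S$ has at most three letters $x$ and at least four links. Call an $x$ *inner* if it has two links. The number of links is the number of letters $x$ plus the number of inner ones, so there is an inner $x$.

If two strands contain inner letters $x$, deleting links gives $\{yxy,yxy\}$. Otherwise all inner letters $x$ lie in one strand, and the possibilities are these.

| Inner letters $x$ | Possible $S$ |
|---|---|
| one | $\{xyxyx\}$, $\{xyxy,xy\}$, $\{yxy,xyx\}$, $\{yxy,xy,xy\}$ |
| two | $\{yxyxy\}$, $\{xyxyxy\}$, $\{yxyxy,xy\}$ |
| three | $\{yxyxyxy\}$ |

All but the last entry on each line belong to the first three rows of the theorem. From each last entry, deleting links gives $\{yxy,xy,xy\}$ or $\{yxy,yxy\}$. Thus $\{yxy,yxy\}$ embeds in every formula of the fourth row, giving $\Omega(m\log\log m)$.

Lemma 1.3 transfers the upper bounds to $V_\varphi$ and the lower bounds to $N_\varphi$. Finally, a conjunction of instances of a pattern defines a box intersected with a fixed order type of $\bar x$. These sets have VC dimension at most $2|\bar x|$. So VC linearity depends only on the disjunctions. ∎

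*Proof of Theorem 1.2.* By quantifier elimination, $\varphi$ is a finite disjunction of patterns. It therefore has the largest of their rates as an upper bound.

With one variable on either side, or two on both, a pattern has at most three links. The rate $\alpha$ requires three object variables, and the rate $\log$ requires four. The preceding proof shows that the rate $\log\log$ requires four parameter variables. With Lemma 1.3, this gives every upper bound for disjunctions. For conjunctions, apply it to $\neg\varphi$.

The entries are attained, after adding dummy variables, by $x_1=y_1$ and by the strict patterns whose letters read $yxyxy$, $xyxyx$, $yxyyxy$ and $xyxxyx$. ∎

## 5 Remaining questions

We have classified individual patterns, and the worst case among all formulas in given variables. We have not classified individual formulas which are not patterns. A disjunction can grow more slowly than its patterns do. For example, $\bigwedge_{i\le3}x_i<y_i$ is VC linear, although it contains the pattern of Section 3.4.

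Does every formula of DLO have one of the five rates? Short of this, is $m\log\alpha(m)$ the least superlinear growth of a formula of DLO? We also do not know whether VC linearity of an arbitrary formula of DLO is decidable.
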